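# Feature Selection in High-Dimensional Discriminant Analysis with Fewer Samples than Relevant Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the $s$ relevant features, out of $p$, in Gaussian discriminant analysis with unknown covariance. For coefficients of constant size, Kolar and Liu (2013) showed that order $s\log p$ samples suffice and order $\log p$ are necessary. We determine the optimal sample size when the signed support is uniformly random and the covariance is an arbitrary matrix with bounded diagonal and eigenvalues in $[1,L]$. No sparsity, incoherence or irrepresentable condition is placed on the covariance. If $sL\le p^{1-c}$, a polynomial-time procedure needs only $O(\log p)$ samples. For fixed $L$, the optimal sample size jumps from order $\log^3p$ to order $p$ at the critical sparsity $s_c=\frac{L}{2(L-1)^2}\frac{p}{\log p}$. For weak coefficients we also find the exact leading constant. The procedure rests on a result of independent interest: every such covariance can be approximately inverted from data, with entrywise population residual of order $\sqrt{\log p/n}$.

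**Keywords:** high-dimensional statistics; discriminant analysis; variable selection; phase transition

## 1 Introduction

Suppose that we observe $n/2$ independent points from each of $\mathcal N(\mu_1,\Sigma)$ and $\mathcal N(\mu_2,\Sigma)$ in $\mathbb R^p$. The Bayes classifier is linear, with direction
$$\beta=\Sigma^{-1}\mu,\qquad \mu=\mu_2-\mu_1 .$$
The features that matter for classification form the set $T=\operatorname{supp}(\beta)$, of size $s$. We ask how large $n$ must be to recover $T$ when $\Sigma$ is unknown.

Fisher's rule breaks down in high dimensions (Bickel and Levina, 2004), and two families of remedies have been developed. Plug-in methods assume that $\Sigma$ or $\Sigma^{-1}$ is sparse enough to be estimated (Shao et al., 2011; Fan, Jin and Yao, 2013). Direct methods assume only that $\beta$ is sparse. They include the linear programming rule (Cai and Liu, 2011), ROAD (Fan, Feng and Tong, 2012) and sparse discriminant analysis, or SDA (Mai, Zou and Yuan, 2012).

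Kolar and Liu (2013) analyzed variable selection in the second setting. For a well-conditioned covariance and coefficients of magnitude $\tau$, they showed that order $(\tau^{-2}+s)\log p$ samples suffice for exhaustive search. The same holds for SDA under further conditions of irrepresentable type. They also showed that every method needs order $\tau^{-2}\log p$ samples. The bounds agree when $s\tau^2$ is bounded. For constant $\tau$ they are $s\log p$ and $\log p$, a gap that their Section 5 points out and compares with sparse regression.

Later work on direct methods treats several classes (Gaynanova and Kolar, 2015) and minimax estimation and classification (Cai and Zhang, 2019). It also requires $n\gtrsim s\log p$. To our knowledge, no published result gives recovery with $n<s$ for an unknown, unstructured covariance.

We show that, for almost all supports, the truth is close to the smaller bound on one side of a sharp boundary and has the order of the larger bound on the other side.

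### 1.1 Main Results

Fix $M\ge2$ and let
$$\mathcal C(L)=\{\Sigma:\ I\preceq\Sigma\preceq LI,\ \max_j\Sigma_{jj}\le M\},\qquad \mathcal B=\{\beta\in\{0,\pm\tau\}^p:\ \|\beta\|_0=s\}.$$
For $L\le M$, only the spectrum is constrained. Under $\mathbb P_\Sigma$, the vector $\beta$ is uniform on $\mathcal B$ and the data are drawn with $\mu_2=-\mu_1=\Sigma\beta/2$. Our estimators are translation invariant, so this centering is no restriction. Define
$$R_n=\inf_\Psi\sup_{\Sigma\in\mathcal C(L)}\mathbb P_\Sigma[\Psi(\text{data})\neq T],\qquad n^*=\min\{n\text{ even}:R_n\le1/2\}.$$
Thus $R_n\to0$ means that one procedure succeeds for every covariance on all but a vanishing fraction of the signed supports. Throughout, $p\to\infty$ and, for a fixed $c_0\in(0,1/2]$,
$$1\le s\le p/2,\qquad 0<\tau\le1,\qquad 1+c_0\le L\le p^{1-c_0}.$$

The answer is expressed through
$$A=\sqrt{2\log p}+\sqrt{2\log s},\qquad \rho=\frac{(L-1)^2}{4L}\cdot\frac{s}{p}\cdot A^2,\qquad m=\frac{\log p}{\log(e/\rho)},$$
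where $m$ is used only when $\rho\le1$. In that case $1\le m\le\log p$ for large $p$.

**Theorem 1.** *Fix $\gamma\in(0,1/2]$.*

*(i) If $\rho\le1-\gamma$, then $n^*\asymp(\tau^{-2}+m^2)\log p$.*

*(ii) If $\rho\ge1+\gamma$, then $n^*\asymp(\tau^{-2}+s)\log p$.*

*(iii) If $\rho\le1-\gamma$, $\tau m\to0$ and $s\tau^2\to\infty$, then*
$$n^*=(1+o(1))\,H\cdot\frac{4A^2}{\tau^2},\qquad H=\max_{0\le q\le1}\frac{1-(1-1/L)q}{1-4\rho q(1-q)}.$$
*In (i) and (iii), the upper bound is attained by an estimator that uses $O(np^2)$ arithmetic operations.*

If $sL\le p^{1-c}$, then $m$ is bounded and $n^*\asymp\tau^{-2}\log p$. For instance, with $L$ and $\tau$ fixed, $p^{0.99}$ relevant features can be identified exactly from $O(\log p)$ observations. The upper bound extends to unequal and approximately sparse coefficients (§6.1).

The random signed support model goes back to Tropp (2008) and Candès and Plan (2009). For a known incoherent design, the latter give a sufficient condition of the form $s\lesssim p/(L\log p)$. Theorem 1 shows that, in our problem, this scale is an information-theoretic boundary, and identifies its constant.

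Random supports are also used by Fan, Jin and Yao (2013) with a sparse precision matrix, and by Jin, Zhang and Zhang (2014) with a known sparse Gram matrix. For regression under general dependence, see Gao and Aragam (2025) on worst-case supports and Chandrasekaran, Meka and Stavropoulos (2025) on random supports. Their guarantees need more than $s$ samples.

We analyze our estimator in §2 and state lower bounds in §3. An exhaustive search decoder for the range $\rho>1$ is treated in §4. Theorem 1 is deduced in §5, and extensions are discussed in §6. The remaining proofs are in the appendix.

### 1.2 Notation

We write $e_j$ for the $j$th coordinate vector, $a'$ for the transpose, $\|a\|_V^2=a'Va$, and $\|\cdot\|_{\rm op}$ for the spectral norm. Constants $c,C>0$, including those in $\asymp$, depend only on $(c_0,M,\gamma)$. "With high probability" means with probability tending to one.

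Let $\nu=4/n$ and $N=n-2$. The difference of the class sample means is $\hat\mu\sim\mathcal N(\mu,\nu\Sigma)$. Orthonormal within-class contrasts give independent vectors $\xi_1,\dots,\xi_N\sim\mathcal N(0,\Sigma)$, which are independent of $(\beta,\hat\mu)$. Finally, put
$$x=\frac{\nu A^2}{\tau^2},\qquad\Gamma(q)=x\bigl(1-(1-1/L)q\bigr)+4\rho q(1-q),\qquad\Gamma=\max_{0\le q\le1}\Gamma(q).$$
Note that $\max(x,\rho)\le\Gamma\le x+\rho$.

## 2 Sparsistency of Approximate Inverse Thresholding

We estimate $\beta_j$ by $w'\hat\mu$, where $w$ stands in for the $j$th column of $\Sigma^{-1}$. We first identify the properties that $w$ needs at the population level. We then show that they can be achieved from a very small sample.

### 2.1 Population Version Analysis

Fix $j$ and $w$, and let $r=\Sigma w-e_j$. Then
$$w'\hat\mu=(1+r_j)\beta_j+\sum_{k\ne j}r_k\beta_k+w'(\hat\mu-\mu).\tag{2.1}$$
The middle term is interference from the other features, and the last is sampling noise. We will require
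$$\|\Sigma w-e_j\|_\infty\le t,\qquad w'\Sigma w\le e_j'w+\delta.\tag{2.2}$$

The first lemma bounds the two sources of error jointly. It is a form of the Kantorovich inequality, which Bickel and Levina (2004) used to study the independence rule.

**Lemma 2.** *Let $I\preceq\Sigma\preceq LI$ and suppose that (2.2) holds with $0\le\delta\le1$. Then, for some $q\in[0,1]$,*
$$w'\Sigma w\le1-(1-1/L)q+2\delta,\qquad\|r\|_2^2\le\frac{(L-1)^2}{L}q(1-q)+6L\delta+2t .$$

The second lemma shows that a random support sees only a fraction $s/p$ of $\|r\|_2^2$.

**Lemma 3.** *Let $\beta$ be obtained from a fixed vector by a uniformly random permutation and independent uniform signs. If $r$ is fixed and $\|r\|_\infty\le t$, then for all real $\theta$,*
$$\log\mathbb E\Bigl[\exp\Bigl(\theta\sum_{k\neq j}r_k\beta_k\Bigr)\Bigm|\beta_j\Bigr]\le\frac{\theta^2}{2}\cdot\frac{\|\beta\|_2^2\|r\|_2^2}{p-1}\,e^{|\theta|t\|\beta\|_\infty}.$$

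### 2.2 Sample Version Analysis

Choose $\delta\in(0,1]$ and set $\eta=\sqrt{\log p/N}$ and $B=\delta/(22M\eta)$. For each $j$, start from $G_0=0\in\mathbb R^p$ and compute, for $i=1,\dots,N$,
$$w^{(i)}_k=-B\,\frac{\sinh(\eta G_{i-1,k})}{\sum_{l=1}^p\cosh(\eta G_{i-1,l})}\quad(k\le p),\qquad G_i=G_{i-1}+\xi_i\xi_i'w^{(i)}-e_j .$$
Given a threshold $\lambda$, define
$$\hat w_j=\frac1N\sum_{i=1}^Nw^{(i)},\qquad\hat\beta_j=\hat w_j'\hat\mu,\qquad\hat T=\{j:|\hat\beta_j|>\lambda\}.$$
We call this *approximate inverse thresholding*. It takes $O(np^2)$ operations.

**Theorem 4.** *Let $\Sigma\succeq I$ and $\max_k\Sigma_{kk}\le M$. With probability at least $1-4/p$, every $\hat w_j$ satisfies (2.2) with*
$$t=\frac{28M}{\delta}\sqrt{\frac{\log p}{N}}.$$

The first condition in (2.2) resembles the constraints of Cai, Liu and Luo (2011) and Javanmard and Montanari (2014). Those constraints involve the sample covariance. Theorem 4 concerns the population covariance and assumes no sparsity. It does not say that $\hat w_j$ is close to $\Sigma^{-1}e_j$. In general, estimating even one entry of $\Sigma^{-1}$ takes order $p$ samples (Eldan, 2011).

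The recursion is the exponentiated gradient method of Kivinen and Warmuth (1997), applied to $w'\Sigma w/2-e_j'w$. We run it on an $\ell_1$ ball so large that the usual bound on the objective is only of constant order. Dividing that bound by the radius controls the gradient. Exponential potentials are used in a similar way to control many residual correlations by Gupta et al. (2022).

**Theorem 5.** *For each $\gamma\in(0,1/2]$ there are constants $\delta$ and $K$ with the following property. If*
$$\Gamma\le1-\gamma\qquad\text{and}\qquad n\ge Km^2\log p,$$
*and $\lambda=(1-\gamma/8)\tau\sqrt{2\log p}/A$, then $\hat T=T$ and $\operatorname{sgn}(\hat\beta_T)=\operatorname{sgn}(\beta_T)$ with high probability, uniformly over $\Sigma\in\mathcal C(L)$.*

### 2.3 Proof of Sparsistency

We have $x,\rho\le1$. Take $\delta\le\gamma/32$, to be reduced below. Then take $K$ so large that $t\le\delta/m\le\delta$ in Theorem 4. Condition on $\xi_1,\dots,\xi_N$ in the event of that theorem. This does not change the law of $(\beta,\hat\mu)$.

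Fix $j$, put $w=\hat w_j$, and let $E_j$ be the sum of the last two terms in (2.1). For $|\theta|\tau\le16\log p$, the weighted arithmetic–geometric mean inequality gives
$$\rho\,e^{|\theta|t\tau}\le\rho\,(e/\rho)^{16\delta}\le\rho+16e\delta .$$
The sampling noise is $\mathcal N(0,\nu w'\Sigma w)$ and is independent of $\beta$. For such $\theta$, Lemmas 3 and 2 therefore give
$$\begin{aligned}\log\mathbb E[e^{\theta E_j}\mid\beta_j]&\le\frac{\theta^2\tau^2}{2A^2}\Bigl[x\,w'\Sigma w+\frac p{p-1}\frac{4L}{(L-1)^2}\|r\|_2^2(\rho+16e\delta)\Bigr]\\&\le\frac{\theta^2\tau^2}{2A^2}\bigl[\Gamma+C\delta+C/p\bigr].\end{aligned}$$
Choose $\delta$ so that the last bracket is at most $(1-\gamma/4)^2$ for large $p$, and let $\sigma=(1-\gamma/4)\tau/A$. For $0<y\le\tau$, the value $\theta=y/\sigma^2$ is admissible because $A^2\le8\log p$. Hence
$$\mathbb P[|E_j|\ge y\mid\beta_j]\le2e^{-y^2/(2\sigma^2)}.\tag{2.3}$$

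If $\beta_j=0$, an error requires $|E_j|>\lambda$, which has probability $o(1/p)$ by (2.3). If $\beta_j\ne0$, an omission or a wrong sign requires
$$|E_j|\ge(1-t)\tau-\lambda\ge\frac\tau A\Bigl(\sqrt{2\log s}+\frac{\gamma A}{32}\Bigr),$$
where we used $\sqrt{2\log p}\ge A/2$. This has probability $o(1/s)$. Since $\mathbb P[\beta_j\neq0]=s/p$, a union bound over $j$ proves Theorem 5. ∎

## 3 Lower Bound

The next result shows that, for $n$ small compared with $s\log p$, both conditions of Theorem 5 are needed by every procedure.

**Theorem 6.** *For each $\gamma\in(0,1]$ there is $c>0$ such that $R_n\to1$ under any one of the following conditions:*

*(a) $x\ge1+\gamma$;*

*(b) $\Gamma\ge1+\gamma$ and $n\le c\,s\log p$;*

*(c) $\rho\le1$ and $n\le c\,m^2\log p$.*

Part (a) is the familiar threshold of the Gaussian sequence model (see Butucea et al., 2018). Parts (b) and (c) describe two ways in which an unknown covariance hides the support.

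In (b), features have many tiny correlations. Together these act as Gaussian noise on $\mu$, and this noise cannot be removed with $o(s\log p)$ samples. The main difficulty in the proof is that the symmetry of $\Sigma$ couples all the relevant features. We handle it by computing the posterior of the support exactly in a factor model.

In (c), features have about $m^2$ correlations of size about $1/m$, each too small to be detected. By chance, some irrelevant features are correlated with about $m$ relevant ones of the same sign. They then have exactly the mean of a relevant feature.

## 4 Exhaustive Search Decoder

To match Theorem 6 when $\rho>1$, we need the upper bound of order $(\tau^{-2}+s)\log p$. For bounded $L$, this rate is due to Kolar and Liu (2013). The following variant of their decoder covers growing $L$. With $\hat\Sigma=N^{-1}\sum_i\xi_i\xi_i'$, let
$$\tilde\beta=\operatorname*{arg\,min}_{b\in\mathcal B}\ \tfrac12b'\hat\Sigma b-b'\hat\mu .$$

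**Theorem 7.** *If $n\ge C(\tau^{-2}+s)\log p$ for a large enough $C$, then $\tilde\beta=\beta$ with high probability, uniformly over $\Sigma\in\mathcal C(L)$.*

## 5 Implications of the Results

**Proof of Theorem 1.** Note that $R_n$ is non-increasing in $n$.

(i) If $n\ge C(\tau^{-2}+m^2)\log p$ with $C$ large, then $\Gamma\le x+\rho\le1-\gamma/2$ and Theorem 5 applies. Theorem 6(a) and (c) give the lower bound.

(ii) Since $\Gamma\ge\rho$, the lower bound follows from Theorem 6(a) and (b). The upper bound is Theorem 7.

(iii) Let $H(q)$ be the ratio in the definition of $H$, so that $1\le H\le1/\gamma$. We have
$$\Gamma(q)-1=\bigl(1-4\rho q(1-q)\bigr)\bigl(xH(q)-1\bigr),$$
and the first factor is at least $\gamma$. Fix $\epsilon\in(0,1)$ and let $n\sim(1\pm\epsilon)4HA^2/\tau^2$. Then $\Gamma$ is bounded away from one. It lies below one for the plus sign and above one for the minus sign. The assumptions on $\tau$ give $m^2\log p=o(n)$ and $n=o(s\log p)$. So Theorems 5 and 6(b) apply. ∎

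**A jump in the sample size.** For fixed $L$, the equation $\rho=1$ is solved asymptotically by
$$s_c=\frac{L}{2(L-1)^2}\cdot\frac p{\log p}.$$
With $\tau$ fixed, Theorem 1 gives the following orders.

| Sparsity $s$ | Optimal sample size $n^*$ |
|---|---|
| at most $p^{1-c}$ | $\log p$ |
| $p/\log^2p$ | $\log^3p/(\log\log p)^2$ |
| $0.99\,s_c$ | $\log^3p$ |
| $1.01\,s_c$ | $p$ |

**The cost of an unknown covariance.** In Theorem 1(iii), $H=1$ exactly when $\rho\le(L-1)/(4L)$. In this range the threshold, including its constant, is the same as when $\Sigma=I$ is known. Beyond it $H$ increases, and it diverges as $\rho\uparrow1$.

**The largest eigenvalue.** Kolar and Liu (2013) give an example with bounded Mahalanobis distance in which the largest eigenvalue plays no role. When the distance grows, the bound $L$ on that eigenvalue decides which phase occurs, since $\rho\asymp sL\log p/p$.

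**Comparison with SDA and with regression.** SDA is a Lasso on $n$ observations, so it selects at most $n$ variables (Tibshirani, 2013). For $s=p^{c}$ with $0<c<1$ and fixed $L$ and $\tau$, it therefore needs exponentially more samples than $n^*$.

Regression itself has a similar obstruction. With standard Gaussian design and noise, one observation carries at most $\frac12\log(1+s\tau^2)$ nats about a uniform $\beta\in\mathcal B$. By Fano's inequality, order $s\log(p/s)/\log(1+s\tau^2)$ samples are needed even for random supports. In discriminant analysis, each observation instead measures all $p$ coordinates of $\Sigma\beta$.

## 6 Discussion

### 6.1 Unequal Coefficients and Approximate Sparsity

Equal magnitudes are used to obtain sharp constants. The logarithmic sample size does not depend on them. With $\delta=1$, the estimator $\hat\beta$ uses no knowledge of $s$, $\tau$ or $L$, and it satisfies the following bound.

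**Theorem 8.** *Let $\beta$ be a uniformly random signed permutation of an arbitrary vector. Let $\Sigma\in\mathcal C(L)$, $N\ge\log p$ and $\epsilon\in(0,1)$. With probability $1-O(1/p)$,*
$$\|\hat\beta-\beta\|_\infty\le C_\epsilon\Bigl[(1+\|\beta\|_\infty)\sqrt{\frac{\log p}n}+\|\beta\|_2\sqrt{\frac L{p^{1-\epsilon}}}\Bigr].$$

Suppose, for example, that $\|\beta\|_\infty$ is bounded and $L\|\beta\|_2^2\le p^{1-c}$. Then $O(\log p)$ samples separate the coefficients of magnitude above a fixed $\tau$ from those below $\tau/2$, even if no coefficient is zero.

### 6.2 Exceptional Supports and Open Questions

A guarantee with $n=o(s)$ cannot hold for all supports. Let $\beta,\beta^*\in\mathcal B$ differ by moving one nonzero entry. Put $h=\beta-\beta^*$, $a=1+c_0/2$ and
$$E=a\,\frac{h\beta^{*\prime}+\beta^*h'}{\|\beta^*\|_2^2}-a\,\frac{(h'\beta^*)\beta^*\beta^{*\prime}}{\|\beta^*\|_2^4}.$$
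Then $(aI+E)\beta^*=a\beta$, and $E$ has Frobenius norm $O(s^{-1/2})$. For large $s$, the models $(aI,\beta)$ and $(aI+E,\beta^*)$ are both admissible, have the same means, and have Kullback–Leibler divergence $O(n/s)$.

Theorem 1 does not cover the window $\rho\to1$, and it gives the leading constant only in case (iii). The upper bound in case (ii) uses exhaustive search. Sharpening these points is left open.

## Appendix A Proofs of Main Results

### A.1 Proofs of Results in Section 2

**Proof of Lemma 2.** Let $\omega=w'\Sigma w$. Since $w_j\le\sqrt\omega\le(1+\omega)/2$, condition (2.2) gives $\omega\le1+2\delta\le3$. It also gives
$$\|w\|_2^2\ge(\omega-\delta)_+^2\ge\omega^2-6\delta .$$
From $(\Sigma-I)(LI-\Sigma)\succeq0$ we get $\|\Sigma w\|_2^2\le(L+1)\omega-L\|w\|_2^2$. Hence
$$\|r\|_2^2=\|\Sigma w\|_2^2-1-2r_j\le(L\omega-1)(1-\omega)+6L\delta+2t.$$
If $\omega=1-(1-1/L)q$, then
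$$(L\omega-1)(1-\omega)=\frac{(L-1)^2}Lq(1-q).\tag{A.1}$$
This proves the lemma for $\omega\in[1/L,1]$. Otherwise the left side of (A.1) is negative. We then take $q=0$ if $\omega>1$ and $q=1$ if $\omega<1/L$. ∎

**Proof of Lemma 3.** Averaging over the signs gives the conditional expectation of $\prod_{k\neq j}\cosh(\theta r_k|\beta_k|)$. Given $\beta_j$, the values $(|\beta_k|)_{k\ne j}$ are a uniform permutation of fixed numbers, so they are negatively associated (Joag-Dev and Proschan, 1983). For such variables, the expectation of a product of nonnegative non-decreasing functions of distinct coordinates is at most the product of the expectations. Now use $\cosh u\le1+\frac12u^2e^{|u|}$ and $\mathbb E[\beta_k^2\mid\beta_j]\le\|\beta\|_2^2/(p-1)$. ∎

**Proof of Theorem 4.** Fix $j$ and write
$$\hat g_i=\xi_i\xi_i'w^{(i)}-e_j,\qquad g_i=\Sigma w^{(i)}-e_j,\qquad v_i=\|w^{(i)}\|_\Sigma^2 .$$
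Bars denote averages over $i$. Thus $\bar w=\hat w_j$ and $\bar g=\Sigma\bar w-e_j$. Let $\mathbb E_i$ denote expectation given $\xi_1,\dots,\xi_{i-1}$, and let $\mathcal U=\{\pm e_k:k\le p\}$.

Since $\|w^{(i)}\|_1\le B$, we have $\eta\sqrt{Mv_i}\le\eta MB\le1/4$. Lemma 9 then gives
$$\mathbb E_i\,e^{\eta u'(\hat g_i-g_i)}\le e^{2\eta^2Mv_i},\qquad u\in\mathcal U.\tag{A.2}$$

Put $Z_i=\sum_{u\in\mathcal U}e^{\eta u'G_i}$. Under the probability weights $e^{\eta u'G_{i-1}}/Z_{i-1}$, the mean of $u$ is $-w^{(i)}/B$. Moreover $|u'g_i|\le1+\sqrt{Mv_i}$. By (A.2) and Hoeffding's lemma,
$$\mathbb E_iZ_i\le Z_{i-1}\exp\Bigl(-\frac\eta B\bigl(v_i-w_j^{(i)}\bigr)+\eta^2(1+3Mv_i)\Bigr).$$
Dividing $Z_i$ by the product of these factors yields a supermartingale that starts at $2p$. By Markov's inequality, with probability at least $1-2p^{-2}$,
$$\eta\|G_N\|_\infty+\frac{\eta N}B(\bar v-\bar w_j)\le3\log p+\eta^2N(1+3M\bar v).$$
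Similarly, (A.2) and a union bound over $\mathcal U$ give, with probability at least $1-2p^{-2}$,
$$\eta\|G_N-N\bar g\|_\infty\le3\log p+2\eta^2NM\bar v.$$
Add these inequalities, use $\log p=\eta^2N$, and multiply by $B/(\eta N)$. The result is
$$B\|\bar g\|_\infty+\bar v-\bar w_j\le\frac{\delta}{22M}(7+5M\bar v).\tag{A.3}$$

By convexity and $\Sigma\succeq I$, we have $\bar w_j^2\le\|\bar w\|_\Sigma^2\le\bar v$. So (A.3) implies $17\bar v-22\sqrt{\bar v}\le7$, which forces $\bar v\le3$. The right side of (A.3) is therefore at most $\delta$. It follows that
$$\|\bar w\|_\Sigma^2\le\bar v\le\bar w_j+\delta,\qquad B\|\bar g\|_\infty\le\delta+\sqrt{\bar v}-\bar v\le\frac54 .$$
A union bound over $j$ finishes the proof. ∎

### A.2 Proof of Theorem 6(a)

Take $\Sigma=I$. Then $\hat\mu$ is sufficient, and the posterior of $T$ is proportional to $\prod_{j\in T}\cosh(\tau\hat\mu_j/\nu)$. The Bayes rule therefore selects the $s$ largest $|\hat\mu_j|$. Standard Gaussian extreme value bounds give
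$$\max_{j\notin T}\frac{|\hat\mu_j|}{\sqrt\nu}=\sqrt{2\log p}+o_P(A),\qquad\min_{j\in T}\frac{|\hat\mu_j|}{\sqrt\nu}\le\Bigl(\frac A{\sqrt x}-\sqrt{2\log s}\Bigr)_++o_P(A).$$
For $x\ge1+\gamma$, the first quantity exceeds the second with high probability. ∎

### A.3 A Family of Factor Models

For parts (b) and (c), we draw $\Sigma$ independently of $\beta$ from a prior under which $\Sigma\in\mathcal C(L)$ with high probability. It suffices to show that the Bayes success probability tends to zero. Revealing extra variables can only increase that probability.

Let $b=\lceil L\rceil$. Split the coordinates into $d$ blocks of size $b$ and a remainder $J$. Both priors have the form
$$\Sigma=\Lambda+FF',$$
where $\Lambda$ is diagonal and $F$ has rows $F_j\in\mathbb R^d$. For $j$ in the $h$th block, we set $\Lambda_{jj}=1$ and $F_j=\alpha e_h$. Only the rows in $J$, which form the matrix $F_J$, are random. Note that
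$$\|F\|_{\rm op}^2=\alpha^2b+\|F_J\|_{\rm op}^2.\tag{A.4}$$

### A.4 Proof of Theorem 6(b)

By part (a), we may assume that $x\le1+\gamma/2$. Then $n\ge\log p$. Also $\rho\ge\Gamma-x\ge\gamma/2$, so $s\to\infty$.

Since $\Gamma(q)\ge\Gamma(1-q)$ for $q\le1/2$ and $\Gamma(0)=x$, there is $q\in(0,1/2]$ with $\Gamma(q)=1+\gamma$. Let $a=1/(1-(1-1/L)q)$, so that $1<a\le2L/(L+1)$. By (A.1),
$$a\nu+(a-1)(L-a)\frac{s\tau^2}p=(1+\gamma)\frac{a^2\tau^2}{A^2}.\tag{A.5}$$

Fix a small $\epsilon>0$ and take $c=\epsilon^5$ in the statement. The constants below do not depend on $\epsilon$. We write $U\approx U'$ if $|U/U'-1|\le C\epsilon$ with high probability.

*Step 1: the prior.* Let $d=\lfloor(1-\epsilon^3)p/b\rfloor$, so that $|J|\sim\epsilon^3p$. Take $\Lambda=I$ and independent rows $F_j\sim\mathcal N(0,\psi I_d)$ for $j\in J$, where
$$\alpha^2b=(1-\epsilon)(L-a),\qquad\psi d=(1-\epsilon)(a-1).$$
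Here $\alpha^2\le1$, and $\alpha^2$ is bounded away from zero. Since $d\ge p^{c_0}/4$, chi-square concentration gives $\max_j\Sigma_{jj}\le2$ with high probability. By the Gaussian norm bound in Appendix B, with high probability,
$$\|F_J\|_{\rm op}^2\le\psi\bigl(\sqrt d+2\sqrt{|J|}\bigr)^2\le\psi d+C\epsilon^{3/2}L .$$
For small $\epsilon$, (A.4) is then at most $L-1$. Hence $\Sigma\in\mathcal C(L)$ with high probability.

*Step 2: the posterior.* Write $\beta_j=\tau\varsigma_j1\{j\in T\}$ with independent signs $\varsigma_j$, and reveal all the signs. The prior of each $F_j$, $j\in J$, is symmetric. After flipping coordinates, we may therefore assume that $\varsigma_j=1$ on $J$.

Let $S=T\cap J$ and $k=|S|=(1+o_P(1))\epsilon^3s$. With high probability,
$$n/k\le\epsilon^2A^2.\tag{A.6}$$

By an orthogonal transformation, the data are equivalent to $\hat\mu$ and $n-1$ independent $\mathcal N(0,\Sigma)$ vectors. Represent these as
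$$\hat\mu=\beta+Fz+\sqrt\nu\,\varepsilon_0,\qquad F\phi_i+\varepsilon_i\quad(1\le i<n),\qquad\text{where }z=F'\beta+\sqrt\nu\,\phi_0 .$$
All the $\phi_i$ and $\varepsilon_i$ are independent standard Gaussian vectors. Reveal $\beta_{J^c}$, $z$ and the matrix $\Phi$ with rows $\phi_1',\dots,\phi_{n-1}'$. The data coordinates outside $J$ then carry no further information.

The revealed variables determine $k$ and
$$z_0=\sum_{j\notin J}\beta_jF_j,\qquad u=z-z_0=\tau k\bar F_S+\sqrt\nu\,\phi_0,$$
where $\bar F_S=k^{-1}\sum_{j\in S}F_j$. Given $\beta$, we have $u\sim\mathcal N(0,\chi I_d)$ with $\chi=\tau^2k\psi+\nu$. This law depends on $S$ only through $k$. Hence, given the revealed variables, $S$ is uniform among the $k$-subsets of $J$. Given $S$ as well,
$$\bar F_S\sim\mathcal N\Bigl(\frac{\tau\psi}\chi u,\ \frac{\psi\nu}{k\chi}I_d\Bigr).$$
The deviations $F_j-\bar F_S$ for $j\in S$, and the rows in $J\setminus S$, keep their prior law and are independent of $\bar F_S$.

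Let $Y_j\in\mathbb R^n$ collect the $j$th coordinates of the data, with $\hat\mu_j$ first. Let $\Xi$ be the matrix with first row $z'$ and remaining rows $\Phi$. Define
$$V_0=\operatorname{diag}(\nu,1,\dots,1),\qquad V=V_0+\psi\,\Xi\Xi',$$
$$W=V_0+\frac\nu\chi\,\psi\,\Xi\Xi',\qquad y=\tau e_1+\frac{\tau\psi}\chi\,\Xi u .$$
Then $V_0\preceq W\preceq V$. The conditional law of $(Y_j)_{j\in J}$ differs from that of independent $\mathcal N(0,V)$ vectors in only one respect. The average $\bar Y_S$ has law $\mathcal N(y,W/k)$ instead of $\mathcal N(0,V/k)$. Up to an additive constant, the log-posterior is therefore
$$\mathcal L(S)=\frac k2\|\bar Y_S\|_{V^{-1}}^2-\frac k2\|\bar Y_S-y\|_{W^{-1}}^2 .$$

Let $S'$ arise from the true $S$ by replacing $j\in S$ with $l\in J\setminus S$. Put
$$h=Y_l-Y_j,\qquad g=V^{-1}\bar Y_S-W^{-1}(\bar Y_S-y).$$
Expanding the squares gives
$$\mathcal L(S')-\mathcal L(S)\ge g'h-\frac1{2k}\|h\|_{V_0^{-1}}^2.\tag{A.7}$$

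*Step 3: the sizes of $\bar Y_S$ and $g$.* Given $T$, and averaging over the signs, $\|z_0\|_2^2$ has mean $\alpha^2\tau^2(s-k)$. Its variance is $2\alpha^4\tau^4$ times the number of ordered pairs of distinct elements of $T$ that share a block. That number has expectation at most $s^2b/p=o(s^2)$. Thus
$$\|z_0\|_2^2\approx\alpha^2\tau^2s,\qquad\|u\|_2^2\approx d\chi,\qquad z_0'u=O_P\bigl(\|z_0\|_2\sqrt\chi\bigr).$$

We have $V_{11}=\nu+\psi\|z_0+u\|_2^2$, and the cross term is negligible. In $\psi\|u\|_2^2\approx\psi d(\tau^2k\psi+\nu)$, the first summand is at most $C\epsilon^3\psi\|z_0\|_2^2$. Also $y_1=\tau(1+\psi z'u/\chi)$, and $\psi z_0'u/\chi=O_P(\sqrt{\psi s/k})=o_P(1)$. With (A.5), these facts give
$$V_{11}\approx(1+\gamma)\frac{a^2\tau^2}{A^2},\qquad y_1\approx a\tau.\tag{A.8}$$

The Schur complement of $V_{11}$ in $V$ dominates $I$, because $V\succeq V_0$. Hence
$$0\le\|y\|_{V^{-1}}^2-\frac{y_1^2}{V_{11}}\le\|\Phi v\|_2^2,\qquad v=\frac{\tau\psi}\chi u-\frac{\psi y_1}{V_{11}}z .$$
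Both terms in $v$ have squared norm at most $C/k$ with high probability. For the first, use $\chi\ge\tau^2k\psi$ and $\psi d\le1$. For the second, use $V_{11}\ge\psi\|z\|_2^2$. Since $\Phi$ is independent of $v$, we get $\|\Phi v\|_2^2\le Cn/k$ with high probability.

Moreover, $k\|\bar Y_S-y\|_{V^{-1}}^2\le k\|\bar Y_S-y\|_{W^{-1}}^2$, and the latter is chi-square with $n$ degrees of freedom. By (A.6) and (A.8),
$$\|\bar Y_S\|_{V^{-1}}\approx\|y\|_{V^{-1}}\approx\frac A{\sqrt{1+\gamma}}.\tag{A.9}$$

Next,
$$y'g=\|y\|_{V^{-1}}^2-y'(W^{-1}-V^{-1})(\bar Y_S-y).$$
Since $(W^{-1}-V^{-1})W(W^{-1}-V^{-1})\preceq W^{-1}\preceq V_0^{-1}$, the last term has conditional variance at most $\|y\|_{V_0^{-1}}^2/k$. As $\tau\le1$, this is at most $Cn/k$ with high probability. So the last term is $O_P(A)$, and with high probability
$$\|g\|_V\ge\frac{y'g}{\|y\|_{V^{-1}}}\ge\frac A2.\tag{A.10}$$

*Step 4: a more likely support.* Condition also on $\bar Y_S$, which fixes $g$. With independent $E_j\sim\mathcal N(0,V)$, we may write
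$$Y_l=E_l\quad(l\in J\setminus S),\qquad Y_j=\bar Y_S+E_j-\bar E_S\quad(j\in S).$$
Choose $l$ to maximize $g'Y_l$ and $j$ to minimize $g'Y_j$. We have $\log|J\setminus S|\sim\log p$ and $\log k\sim\log s$ in probability. By Gaussian extreme value bounds and the Cauchy–Schwarz inequality,
$$g'h\ge\|g\|_V\bigl((1-o_P(1))A-\|\bar Y_S\|_{V^{-1}}\bigr).$$
For small $\epsilon$, (A.9) and (A.10) show that this is at least $\gamma A^2/8$ with high probability.

It remains to bound the quadratic term in (A.7). With high probability,
$$|h_1|\le|\bar Y_{S,1}|+3\max_{i\in J}|E_{i,1}|\le CA\sqrt{V_{11}}\le C,$$
so $h_1^2/\nu\le Cn$. Given $F$ alone, the last $n-1$ coordinates of each $Y_i$ are independent $\mathcal N(0,\Sigma_{ii})$ variables. With high probability, their sum of squares is at most $C(n+\log p)\le Cn$ for all $i$. By (A.6), the quadratic term is at most $C\epsilon^2A^2$.

For small $\epsilon$, it follows that $\mathcal L(S')-\mathcal L(S)\to\infty$ in probability. The posterior mass $\Pi(S)$ of the true set therefore tends to zero in probability. For any estimator $\hat S$ and any $\iota>0$,
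$$\mathbb P[\hat S=S]\le\mathbb P[\Pi(S)>\iota]+\mathbb E\bigl[\Pi(\hat S)1\{\Pi(\hat S)\le\iota\}\bigr]\le o(1)+\iota .$$
Letting $\iota\downarrow0$ completes the proof. ∎

### A.5 Proof of Theorem 6(c)

We choose a small constant $c_1$, then a large constant $m_0$, and finally $c$. If $m\le m_0$, then $x\ge8/(cm_0^2)\ge2$ for small $c$, and part (a) applies. So assume that $m>m_0\ge5/c_0$. Then $\rho\ge p^{-1/m_0}$, and hence $s\ge p^{3c_0/4}$ for large $p$.

*Step 1: the prior.* Let $d=\lfloor(p-p^{1-c_0/2})/b\rfloor$, so that $|J|\sim p^{1-c_0/2}$. Set
$$\alpha^2=\frac{c_0}{12},\qquad a=1+\alpha^2,\qquad\ell=\lfloor c_1m\rfloor,\qquad\theta=\frac a{\alpha\ell},\qquad D=\Bigl\lfloor\frac{c_0\alpha^2}{6\theta^2}\Bigr\rfloor .$$
For large $m_0$, we have $\ell\ge c_1m/2$, $D\asymp\ell^2$ and $\ell\le D\le\log^2p$. Independently, each $j\in J$ is of one of two types, with equal probability:

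- *Isolated:* $F_j=0$ and $\Lambda_{jj}=a$.
- *Linked:* $F_j=\theta1_{S_j}$ for a uniform $D$-subset $S_j$ of the $d$ factors, and $\Lambda_{jj}=a-D\theta^2\ge1$.

Every diagonal entry of $\Sigma$ equals $a\le2$. The number of nonzero entries in a column of $F_J$ is binomial, with mean at most $bp^{-c_0/3}$. By the binomial tail bound, with high probability no column has more than $6b/c_0$ of them.

The squared spectral norm of a nonnegative matrix is at most the product of its largest row sum and its largest column sum. Thus $\|F_J\|_{\rm op}^2\le6bD\theta^2/c_0\le\alpha^2b$. By (A.4), $\|\Sigma\|_{\rm op}\le1+3\alpha^2b\le L$. Hence $\Sigma\in\mathcal C(L)$ with high probability.

*Step 2: decoys exist.* Let $z=F'\beta$, so that $\mu=\Lambda\beta+Fz$. Put
$$\mathcal P=\{h:z_h=\alpha\tau\},\qquad\mathcal Z=\{h:z_h=0\},\qquad\kappa=\frac sd\asymp\frac\rho{\log p}.$$
Since $\kappa\to0$, all but $o_P(s)$ elements of $T$ lie in a block containing no other element of $T$. The linked elements of $T$ touch at most $D|T\cap J|=o_P(s)$ factors. With high probability, therefore, $|\mathcal P|\ge s/3$ and $|\mathcal Z|\ge d-2s$.

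Call a linked $j\notin T$ a *decoy* if $S_j$ has $\ell$ elements in $\mathcal P$ and $D-\ell$ in $\mathcal Z$. A decoy has $\mu_j=\theta\ell\alpha\tau=a\tau$. An isolated feature with $\beta_j=\tau$ has the same mean.

Given $\beta$ and the types, the sets $S_j$ for linked $j\notin T$ are independent of each other and of $z$. Each produces a decoy with probability at least
$$\binom D\ell\Bigl(\frac{|\mathcal P|-\ell}d\Bigr)^\ell\Bigl(\frac{|\mathcal Z|-D}d\Bigr)^{D-\ell}\ge\Bigl(\frac{\kappa D}{4\ell}\Bigr)^\ell e^{-4\kappa D}.$$
Here $\kappa D/\ell\asymp c_1\rho/\log(e/\rho)$. The negative logarithm of this bound is thus at most
$$C\ell\log(e/c_1)\log(e/\rho)\le Cc_1\log(e/c_1)\log p\le\tfrac14\log p$$
for small $c_1$. Since $|J|\ge p^{3/4}$, the number of decoys tends to infinity in probability. So does the number of isolated features with $\beta_j=\tau$, because $s|J|/p\to\infty$.

*Step 3: decoys cannot be recognized.* Fix an integer $R$. Choose one isolated feature with $\beta_j=\tau$ and $R-1$ decoys uniformly at random, and let $U$ be the resulting unordered set. Write the $i$th observation as $\pm\mu/2+F\phi_i+\Lambda^{1/2}\varepsilon_i$. Reveal $U$, all $(\beta_j,F_j)$ with $j\notin U$, and the matrix $\Phi$ with rows $\phi_1',\dots,\phi_n'$.

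No element of $U$ contributes to $z$, so $z$ and $\mu$ are now known. All admissible configurations on $U$ have the same prior probability and the same probability of being chosen. The relevant feature is therefore uniform on $U$. The sets $S_j$ of the decoys are independent and uniform among the sets that define a decoy.

Data coordinates outside $U$ carry no further information. After centering, the data columns in $U$ are independent given the position of the relevant feature. Their laws are
$$P_0=\mathcal N(0,aI_n)\quad\text{and}\quad P_1=\mathbb E_S\,\mathcal N\bigl(\theta\Phi1_S,(a-D\theta^2)I_n\bigr)$$
for the relevant feature and for a decoy, respectively. The success probability is thus at most
$$1/R+R\,\mathbb E_\Phi\mathrm{TV}(P_0,P_1).$$

We bound the distance by a second moment calculation, as in Ingster, Tsybakov and Verzelen (2010). Let $S$ and $S'$ be independent decoy sets. Lemma 10 gives
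$$1+\mathbb E_\Phi\chi^2(P_1\|P_0)=\mathbb E\bigl(1-\theta^2|S\cap S'|/a\bigr)^{-n}\le\mathbb E\,e^{2n\theta^2|S\cap S'|}.$$
For small $c$, we have $2n\theta^2\le(c_0/4)\log p$. Any $i$ given factors all belong to $S'$ with probability at most $(3D/s)^i$. Hence $\mathbb P[|S\cap S'|\ge i]\le(3D^2/s)^i$, and
$$\mathbb E_\Phi\chi^2(P_1\|P_0)\le\sum_{i\ge1}\bigl(3D^2p^{c_0/4}/s\bigr)^i\to0 .$$
The success probability is at most $1/R+o(1)$ for every $R$. ∎

### A.6 Proof of Theorem 7

Let $\Delta^2=\beta'\Sigma\beta$. Its diagonal part is at most $Ms\tau^2$. Its off-diagonal part has mean zero and variance at most
$$2\tau^4(s/p)^2\operatorname{tr}(\Sigma^2)\le2\tau^4s^2ML/p .$$
So $\Delta^2\le2Ms\tau^2$ with high probability. Fix such a $\beta$.

Consider a competitor $\beta+h\in\mathcal B$ with $\|h\|_0=i\le2s$, and let $v=h'\Sigma h\ge i\tau^2$. Its objective value exceeds that of $\beta$ by
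$$\tfrac12v+\tfrac12h'(\hat\Sigma-\Sigma)h+h'(\hat\Sigma-\Sigma)\beta-h'(\hat\mu-\mu).$$
By Lemma 9 and the Gaussian tail bound, each of the last three terms exceeds $v/8$ in absolute value with probability at most
$$2\exp\bigl(-cn\min\{1,v/\Delta^2,v\}\bigr)\le2\exp\Bigl(-\frac{c'ni}{\tau^{-2}+s}\Bigr).$$
There are at most $(2p)^i$ such competitors. Summing over $i\ge1$ proves the theorem. ∎

### A.7 Proof of Theorem 8

Condition on $\xi_1,\dots,\xi_N$ in the event of Theorem 4, with $\delta=1$. Lemma 2 gives $\|\hat w_j\|_\Sigma^2\le3$ and $\|r\|_2^2\le CL$. In (2.1), we have $|r_j\beta_j|\le t\|\beta\|_\infty$. The sampling noise is at most $C\sqrt{\log p/n}$ in absolute value with probability $1-O(p^{-2})$.

For $\beta\neq0$, apply Lemma 3 at $\pm\theta$, where
$$\theta=\min\Bigl\{\frac{\epsilon\log p}{2t\|\beta\|_\infty},\ \frac{p^{1/2-\epsilon/4}}{\sqrt L\,\|\beta\|_2}\Bigr\}.$$
The bound in that lemma is then at most a constant. So the interference is at most $2\theta^{-1}\log p$ in absolute value with probability $1-O(p^{-2})$. Use $\log p\le C_\epsilon p^{\epsilon/4}$ and take a union bound over $j$. ∎

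## Appendix B Technical Results and Tail Bounds

We use two standard bounds. An $n_1\times n_2$ standard Gaussian matrix has spectral norm at most $\sqrt{n_1}+\sqrt{n_2}+u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). A binomial variable with mean at most $\lambda$ is at least $u$ with probability at most $(e\lambda/u)^u$.

**Lemma 9.** *Let $(X,Y)$ be centered and jointly Gaussian, and let $\sigma^2=\operatorname{Var}(X)\operatorname{Var}(Y)$. If $|\eta|\sigma\le1/4$, then*
$$\mathbb Ee^{\eta(XY-\mathbb EXY)}\le e^{2\eta^2\sigma^2}.$$
*Consequently, an average of $N$ independent copies of $XY$ deviates from its mean by more than $u$ with probability at most $2\exp(-\frac N8\min\{u^2/\sigma^2,u/\sigma\})$.*

*Proof.* Write $XY=\lambda_1Z_1^2+\lambda_2Z_2^2$ with independent standard normal $Z_i$ and $\lambda_{1,2}=\sigma(\operatorname{corr}(X,Y)\pm1)/2$. Then $\lambda_1^2+\lambda_2^2\le\sigma^2$. Now use $\mathbb Ee^{\theta(Z^2-1)}\le e^{2\theta^2}$ for $|\theta|\le1/4$, followed by the Chernoff bound. ∎

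**Lemma 10.** *For $\|v\|_2<1$, let $E_v=\begin{pmatrix}0&v\\v'&0\end{pmatrix}$, and let $f_v$ be the density of $\mathcal N(0,I+E_v)$. Then*
$$\int f_vf_w/f_0=(1-v'w)^{-1}.$$

*Proof.* Since $\|E_v\|_{\rm op},\|E_w\|_{\rm op}<1$, the Gaussian integral converges. It equals $\det(I-E_vE_w)^{-1/2}$. The matrix $E_vE_w$ is block diagonal with blocks $vw'$ and $v'w$, so the determinant is $(1-v'w)^2$. ∎
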